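\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Mass balance gives a short proof of the stability of\\ homeostatic plasticity at small global gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron controls its ion channels through synthesis in the soma and through degradation in the dendrites. Aljaberi, Bellotti, O'Leary and Forni modeled the two mechanisms as feedback loops around a compartmental transport network. Their main theorem asserts exponential stability when the global gain is small, the local adaptation is fast, and a barrier on the degradation rates is inactive at equilibrium. We prove it by adding four scalar differential inequalities. With the other parameters fixed and the global gain small enough, the argument gives \emph{global} exponential stability, at every speed of adaptation and whether or not the barrier is active. A second short argument treats equilibria with inactive barrier and nonnegative set points. It gives \emph{local} exponential stability for fast adaptation, under a bound on the global gain that does not involve the local gain.
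\end{abstract}

\section{Introduction}

Ion channels and receptors are degraded and replaced throughout the life of a neuron, yet the average activity of the cell remains in a working range \citep{marder2006,turrigiano2008}. In the model of \citet{abof}, two feedback loops are responsible:
\begin{enumerate}
\item[(i)] a \emph{global} loop, with gain $k_G$, sets the synthesis rate in the soma from a calcium signal;
\item[(ii)] a \emph{local} loop, with time constant $\epsilon$, sets the degradation rate in a compartment from the channel concentration there.
\end{enumerate}

Theorem~2 of that paper, its main result, states that the two loops together are exponentially stable for small $k_G$ and $\epsilon$, provided that the equilibrium degradation rates stay clear of a lower barrier. The proof given there, the only one we know, separates the timescales by singular perturbation theory and analyzes a boundary-layer system. It then embeds the reduced system in a time-varying family, obtains a diagonal Lyapunov matrix from the theory of positive systems, checks a quadratic form by Sylvester's criterion, and applies a contraction theorem. A similar scheme is used for a model of dendritic growth by \citet{aof}.

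None of these steps is needed if errors are measured in the $1$-norm. Transport conserves mass, so it cannot increase this norm and drops out of the estimates. Mass balance also shows that the equilibrium amount of material is $O(k_G)$. A change of degradation rate acts in proportion to that amount, so a small $k_G$ weakens \emph{both} loops. This proves the theorem, with a global conclusion and without the conditions on $\epsilon$ and on the equilibrium rates (Theorem~\ref{thm:main}). As a complement, we give explicit conditions for local stability in which a large local gain is offset by fast adaptation, assuming nonnegative set points and an inactive barrier (Theorem~\ref{thm:local}). The first result does not rely on the second.

The tools are classical. The $1$-norm is a standard Lyapunov function for compartmental and monotone systems \citep{maeda1978,jacquez1993,coogan2019}. Summing weighted estimates for subsystems is the usual small-gain construction; see \citet{russo2013} for its form in contraction theory. Theorem~\ref{thm:local} uses diagonal dominance in the frequency domain \citep{rosenbrock1974}, and is related to the positive-real arguments of \citet{briat2022} for biomolecular controllers. Our contribution is the way these tools are applied to this model. All the estimates are proved below.

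Section~\ref{sec:model} recalls the model. Section~\ref{sec:reg} adds the local loop and states the main theorem. Section~\ref{sec:comp} discusses strong local feedback. The proofs come last, after the conclusions.

\section{Transport and homeostatic feedback}
\label{sec:model}

The model is that of \citet{abof}. Throughout, $|x|=\sum_i|x_i|$ denotes the $1$-norm.

\subsection{Transport}

The neuron has $n$ compartments, the first being the soma. The precursor concentrations $m\in\mathbb{R}^n$ and the channel concentrations $g\in\mathbb{R}^n$ obey
\begin{align}
\dot m&=(L-\Omega_m)m+Bu, \label{eq:m}\\
\dot g&=Sm-\Omega_g g. \label{eq:g}
\end{align}
Here $u$ is the synthesis rate and $B=(1,0,\dots,0)^T$. The matrices $\Omega_m=\diag\{\omega_i\}$ and $\Omega_g=\diag\{\omega_i^g\}$ contain positive degradation rates, and $S=\diag\{s_i\}$ with $s_i\ge0$. Material moves from compartment $i$ to compartment $j$ at rate $v_{ij}\ge0$, so that
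\[
(Lx)_i=\sum_{j\ne i}\,(v_{ji}x_j-v_{ij}x_i).
\]
No connectivity assumption is required. We set $\kappa=\min_i\omega_i^g$ and fix $s>0$ with $s\ge\max_i s_i$.

\subsection{Calcium feedback}

The calcium concentration is $\psi(c^Tg)$, where $c\in\mathbb{R}^n$ and
\begin{equation}
\psi(G)=\frac{\alpha}{1+\exp(-V(G)/\beta)},\qquad
V(G)=\frac{GE_g+g_{leak}E_{leak}}{g_{leak}+G},
\label{eq:psi}
\end{equation}
with $\alpha,\beta>0$ and $g_{leak}\ne0$. For $k_G,\gamma_G>0$ and a positive calcium target, the global controller is
\begin{equation}
\dot u=k_G\,e(g)-\gamma_G u,\qquad e(g)=[Ca^{2+}]_{\rm target}-\psi(c^Tg).
\label{eq:u}
\end{equation}
Formula \eqref{eq:psi} is undefined at $G=-g_{leak}$. So that global statements make sense for states of either sign, we let $\psi$ take any value in $[0,\alpha]$ there. Solutions are absolutely continuous and satisfy the equations almost everywhere.\footnote{The right-hand side is then upper semicontinuous with nonempty compact convex values. Hence solutions exist locally and can be continued while they remain in a compact subset of the state space \citep[\S7]{filippov1988}. Away from $G=-g_{leak}$ they are classical solutions.}

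The main proof uses two properties of $e$. There are constants $E,\ell,r>0$ such that
\begin{equation}
|e(g)|\le E,\qquad |e(g)-e(g')|\le\ell\,|g-g'|
\qquad\text{for all } g\in\mathbb{R}^n,\ |g'|\le r.
\label{eq:e}
\end{equation}
Indeed, take $E=[Ca^{2+}]_{\rm target}+\alpha$. Since $g_{leak}\neq0$, the function $e$ is smooth on some ball $|g|\le2r$. Let $\ell\ge\alpha/r$ be a Lipschitz constant on that ball. For $g$ outside it, $|e(g)-e(g')|\le\alpha\le\ell r\le\ell|g-g'|$.

\section{Stability of global and local regulation}
\label{sec:reg}

\subsection{Local adaptation}

Fix $\bar\omega>0$ and a set $\mathbb{I}$ of adaptive compartments, possibly empty. For $i\notin\mathbb{I}$ the rate $\omega_i\ge\bar\omega$ is constant. The other rates form the vector $\omega\in(\bar\omega,\infty)^{\mathbb{I}}$ and satisfy
\begin{equation}
\epsilon\,\dot\omega_i=-\gamma_L\omega_i+k_L(g_i-\bar g_i)+\phi(\omega_i),\qquad i\in\mathbb{I},
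\label{eq:w}
\end{equation}
where $\epsilon,\gamma_L,k_L>0$ and the $\bar g_i$ are real set points. By the \emph{closed loop} we mean \eqref{eq:m}--\eqref{eq:u} together with \eqref{eq:w}.

\medskip
\noindent\textit{Standing Assumption.} The function $\phi$ is a barrier on $(\bar\omega,\infty)$: it is differentiable, nonincreasing, and tends to $+\infty$ at $\bar\omega$. It vanishes on $[\bar\omega+\varepsilon_{\bar\omega},\infty)$ for some $\varepsilon_{\bar\omega}>0$.

\medskip
The barrier is called \emph{inactive} at an equilibrium $(m^*,g^*,u^*,\omega^*)$ if $\omega_i^*\ge\bar\omega+\varepsilon_{\bar\omega}$ for all $i\in\mathbb{I}$.

\subsection{Stability at small global gain}

\begin{thm}
\label{thm:main}
Fix all parameters other than $k_G$ and $\epsilon$. There is $\bar k_G>0$ such that, for every $0<k_G\le\bar k_G$ and every $\epsilon>0$, the closed loop has a unique equilibrium, and this equilibrium is globally exponentially stable. Explicitly, it suffices that
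\begin{equation}
\mu:=\frac{k_GE}{\gamma_G\bar\omega}\le\frac{\kappa r}{s}
\qquad\text{and}\qquad
\frac{k_G\ell}{\gamma_G}+\frac{k_L\mu}{\gamma_L}\le\frac{\bar\omega\kappa}{8s}.
\label{eq:gain}
\end{equation}
The rate of convergence is then at least $\rho=\frac12\min\{\bar\omega,\kappa,\gamma_G,\gamma_L/\epsilon\}$.
\end{thm}

Theorem~2 of \citet{abof} assumes in addition that the barrier is inactive for all small $k_G$ and $\epsilon$, and concludes exponential stability when both are small enough. It is therefore contained in Theorem~\ref{thm:main}. Their Theorem~1, on global exponential stability at small gain without adaptation, is the case $\mathbb{I}=\emptyset$ with $\bar\omega=\min_i\omega_i$.

\begin{rem}
The divergence of $\phi$ at $\bar\omega$ serves only to produce an equilibrium and to keep distant trajectories away from the boundary. For any continuous nonincreasing $\phi$, the same proof shows that every equilibrium is locally exponentially stable under \eqref{eq:gain}.
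\end{rem}

\begin{rem}
The original argument proves contraction with the degradation rates driven by an external signal $q$, and then sets $q=g$. That step requires a further estimate, because it omits the effect of a perturbation of $g$ on the rates. As a scalar illustration, $\dot x=1-a(q)x$ with $a(q)=\frac14+\frac34\exp(2-2q)$ is contracting for every signal $q$, while for $q=x$ the equilibrium $x=1$ has eigenvalue $\frac12$. In our proof this effect is the term $\mu|\tilde\omega|$ in \eqref{eq:four}.
\end{rem}

\section{Strong local feedback and timescale separation}
\label{sec:comp}

Removing the hypothesis on the barrier matters, because the two loops compete for material. If the barrier is inactive, \eqref{eq:w} gives
\begin{equation}
k_Lg_i^*=\gamma_L\omega_i^*+k_L\bar g_i,\qquad i\in\mathbb{I}.
\label{eq:balance}
\end{equation}
A set point $\bar g_i\ge0$ then forces $g_i^*\ge\gamma_L\bar\omega/k_L$. However, $g^*\to0$ as $k_G\to0$, by \eqref{eq:size} below. Thus, if the other parameters are fixed and some set point is nonnegative, the barrier is active for all small $k_G$. Theorem~\ref{thm:main} covers this situation, which the original hypothesis excludes.

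To have an inactive barrier with nonnegative set points, one can fix $k_G$ first and then take $k_L$ large. This calls for a bound on $k_G$ that does not depend on $k_L$, and here fast adaptation is useful. Let $\Psi=\sup_{G\ne-g_{leak}}|\psi'(G)|$. This number is finite, because $V'$ is a constant multiple of $(V-E_g)^2$ and the slope of the sigmoid decays exponentially in $|V|$.

\begin{thm}
\label{thm:local}
Let $\bar g_i\ge0$ for all $i\in\mathbb{I}$, and suppose that
\begin{equation}
\frac{k_G\Psi|c_i|s_i}{\gamma_G\,\omega_i^g}<\frac{\bar\omega}{2}\quad(1\le i\le n),
\qquad\quad
\frac{\epsilon\,k_L\,\omega_i^g\,\bar g_i}{\gamma_L^2}\le\frac{\bar\omega}{4}\quad(i\in\mathbb{I}).
\label{eq:local}
\end{equation}
Then every equilibrium at which the barrier is inactive and $c^Tg^*\ne-g_{leak}$ is locally exponentially stable.
\end{thm}

These hypotheses can be met with positive set points. Suppose that $[Ca^{2+}]_{\rm target}>\psi(0)$, all $s_i>0$, and every compartment can be reached from the soma. Freeze the adaptive rates at values $\omega_i^*\ge\bar\omega+\varepsilon_{\bar\omega}$ and take $k_G$ small. The frozen system has an equilibrium with $g^*$ near zero, so $u^*>0$. Hence $m^*=u^*\int_0^\infty\exp(t(L-\Omega_m^*))B\,dt$ and $g^*$ have positive entries. The same point is an equilibrium of the adaptive system for $\bar g_i=g_i^*-\gamma_L\omega_i^*/k_L$, which is positive for large $k_L$. Finally, choose $\epsilon$ to satisfy \eqref{eq:local}.

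\section{Conclusions}

At small global gain, the closed loop is globally exponentially stable because transport conserves mass and both feedback paths are weak. This needs no separation of timescales. For nonnegative set points and an inactive barrier, fast adaptation gives local stability under a bound on $k_G$ that is independent of the local gain. Neither set of conditions involves the transport rates. Both are only sufficient, and we make no claim about the larger gains used in the simulations of \citet{abof}.

\section{Proofs}

Both proofs rest on one inequality. For $x\in\mathbb{C}^n$, put $\sigma_i=\overline{x_i}/|x_i|$, with $\sigma_i=0$ if $x_i=0$. For real $x$, this is the vector of signs. If $D=\diag\{D_i\}$ and $\re D_i\ge d>0$ for all $i$, then
\begin{equation}
|(D-L)x|\ \ge\ \re\,\sigma^T(D-L)x
=\sum_i(\re D_i)|x_i|+\sum_{i\ne j}v_{ij}\bigl(|x_i|-\re(\sigma_jx_i)\bigr)\ \ge\ d\,|x|,
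\label{eq:mass}
\end{equation}
since $|\sigma_j|\le1$. In particular, $D-L$ is invertible.

\bigskip
\noindent\emph{Theorem~\ref{thm:main}.} The left-hand sides in \eqref{eq:gain} are proportional to $k_G$ and independent of $\epsilon$, so \eqref{eq:gain} defines an interval $0<k_G\le\bar k_G$. Fix $k_G$ in this interval.

\medskip
\noindent\textbf{Part 1: size and existence of the equilibrium.}
At any equilibrium, $\gamma_Gu^*=k_Ge(g^*)$, $(\Omega_m^*-L)m^*=Bu^*$ and $g^*=\Omega_g^{-1}Sm^*$. By \eqref{eq:mass}, \eqref{eq:e} and \eqref{eq:gain},
\begin{equation}
|m^*|\le\frac{|u^*|}{\bar\omega}\le\mu,\qquad |g^*|\le\frac{s\mu}{\kappa}\le r.
\label{eq:size}
\end{equation}
For existence, note that $w\mapsto\gamma_Lw-\phi(w)$ is an increasing homeomorphism from $(\bar\omega,\infty)$ onto $\mathbb{R}$. Setting $\dot\omega=0$ in \eqref{eq:w} therefore defines $\Omega_m(g)$ as a continuous function of $g$. The map
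\[
g\ \longmapsto\ \frac{k_G\,e(g)}{\gamma_G}\;\Omega_g^{-1}S\,(\Omega_m(g)-L)^{-1}B
\]
is continuous on the ball $|g|\le r$, and sends it into itself by the estimates used for \eqref{eq:size}. Brouwer's theorem gives a fixed point, and hence an equilibrium.

\medskip
\noindent\textbf{Part 2: exponential decay.}
Along any solution, write $\tilde m=m-m^*$, and likewise $\tilde g$, $\tilde u$, $\tilde\omega$. Subtracting the equilibrium equations gives the exact identities
\begin{align*}
\dot{\tilde m}&=-(\Omega_m-L)\tilde m+B\tilde u-(\Omega_m-\Omega_m^*)m^*,\\
\dot{\tilde g}&=-\Omega_g\tilde g+S\tilde m,\\
\dot{\tilde u}&=-\gamma_G\tilde u+k_G\bigl(e(g)-e(g^*)\bigr),\\
\epsilon\,\dot{\tilde\omega}_i&=-\gamma_L\tilde\omega_i+k_L\tilde g_i+\phi(\omega_i)-\phi(\omega_i^*).
\end{align*}
A real absolutely continuous $x(t)$ satisfies $\frac{d}{dt}|x|=\operatorname{sign}(x)^T\dot x$ almost everywhere. Hence, for almost every $t$,
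\begin{equation}
\begin{aligned}
\tfrac{d}{dt}|\tilde m|&\le-\bar\omega|\tilde m|+|\tilde u|+\mu|\tilde\omega|
&&\text{by \eqref{eq:mass} and }|m^*|\le\mu,\\
\tfrac{d}{dt}|\tilde g|&\le-\kappa|\tilde g|+s|\tilde m|
&&\text{by the choice of $\kappa$ and $s$},\\
\tfrac{d}{dt}|\tilde u|&\le-\gamma_G|\tilde u|+k_G\ell|\tilde g|
&&\text{by \eqref{eq:e} and }|g^*|\le r,\\
\epsilon\tfrac{d}{dt}|\tilde\omega|&\le-\gamma_L|\tilde\omega|+k_L|\tilde g|
&&\text{as $\phi$ is nonincreasing}.
\end{aligned}
\label{eq:four}
\end{equation}
Consider the following norm of the error:
\[
W=|\tilde m|+\frac{\bar\omega}{2s}|\tilde g|+\frac{2}{\gamma_G}|\tilde u|+\frac{2\epsilon\mu}{\gamma_L}|\tilde\omega|.
\]
By \eqref{eq:four},
\[
\dot W\le-\frac{\bar\omega}{2}|\tilde m|
-\left(\frac{\bar\omega\kappa}{2s}-\frac{2k_G\ell}{\gamma_G}-\frac{2k_L\mu}{\gamma_L}\right)|\tilde g|
-|\tilde u|-\mu|\tilde\omega|.
\]
The bracket is at least $\bar\omega\kappa/(4s)$ by \eqref{eq:gain}. Thus $\dot W\le-\rho W$, and $W(t)\le\exp(-\rho t)\,W(0)$.

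In particular, the solution is bounded. Then \eqref{eq:w} gives $\dot\omega_i>0$ whenever $\omega_i$ is close enough to $\bar\omega$. So the solution remains in a compact subset of the state space and exists for all $t\ge0$. This proves global exponential stability, and with it uniqueness of the equilibrium. \qed

\bigskip
\noindent\emph{Theorem~\ref{thm:local}.} The vector field is continuous near the equilibrium and differentiable at it, with $\phi'(\omega_i^*)=0$. By Lyapunov's linearization principle, it suffices to show that every eigenvalue of the Jacobian has negative real part. Suppose that $\lambda$ is an eigenvalue with $a=\re\lambda\ge0$, and put $b=\im\lambda$.

\medskip
\noindent\textbf{Part 1: reduction to the transport equation.}
An eigenvector $(\delta m,\delta g,\delta u,\delta\omega)$ satisfies
\[
\delta g_i=\frac{s_i\,\delta m_i}{\lambda+\omega_i^g},\qquad
\delta u=-\frac{k_G\psi'(c^Tg^*)\,c^T\delta g}{\lambda+\gamma_G},\qquad
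\delta\omega_i=\frac{k_L\,\delta g_i}{\epsilon\lambda+\gamma_L}\quad(i\in\mathbb{I}).
\]
Hence $\delta m\ne0$, and the first condition in \eqref{eq:local} gives $|\delta u|<\frac{\bar\omega}{2}|\delta m|$. The remaining equation is $(D-L)\delta m=B\,\delta u$, where $D_i=\lambda+\omega_i$ for $i\notin\mathbb{I}$ and
\[
D_i=\lambda+\omega_i^*+\frac{h_i}{p_i},\qquad
h_i=k_Ls_im_i^*,\qquad
p_i=(\lambda+\omega_i^g)(\epsilon\lambda+\gamma_L)\qquad(i\in\mathbb{I}).
\]
If $\re D_i\ge\bar\omega/2$ for all $i$, then \eqref{eq:mass} gives $|\delta u|\ge\frac{\bar\omega}{2}|\delta m|$, a contradiction.

\medskip
\noindent\textbf{Part 2: the diagonal entries.}
The bound on $\re D_i$ is clear for $i\notin\mathbb{I}$. For $i\in\mathbb{I}$, let $\tau_i=\gamma_L+\epsilon\omega_i^g$. Then $\re p_i\ge-\epsilon b^2$ and $|p_i|\ge|\im p_i|=(\tau_i+2\epsilon a)|b|\ge\tau_i|b|$. Therefore
\[
\re\frac1{p_i}=\frac{\re p_i}{|p_i|^2}\ge-\frac{\epsilon}{\tau_i^2}.
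\]
From $s_im_i^*=\omega_i^gg_i^*$ and \eqref{eq:balance} we get $h_i=\omega_i^g(\gamma_L\omega_i^*+k_L\bar g_i)>0$. Using $\tau_i^2\ge4\epsilon\omega_i^g\gamma_L$, $\tau_i\ge\gamma_L$ and the second condition in \eqref{eq:local}, we conclude that
\[
\re D_i\ \ge\ \omega_i^*-\frac{\epsilon\,\omega_i^g\gamma_L\omega_i^*}{\tau_i^2}-\frac{\epsilon\,\omega_i^gk_L\bar g_i}{\tau_i^2}
\ \ge\ \omega_i^*-\frac{\omega_i^*}{4}-\frac{\bar\omega}{4}\ \ge\ \frac{\bar\omega}{2},
\]
as required. \qed

\end{document}
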